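\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal G}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Exact controllability of the sabra shell model]{The Golden Ratio Threshold for Exact Controllability of the Sabra Shell Model of Turbulence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the sabra shell model with shell spacing $\lambda$ and interaction coefficient $c\neq0$, controlled through its first two shells. Let $\varphi$ be the golden ratio. For the viscous model without external force we prove that every state of finite energy can be brought exactly to rest, in any time and at any positive viscosity, if and only if $\lambda^2\ge\varphi$. If $\lambda^2<\varphi$, the null controllable states are exactly those with $|u_n|\le Ce^{-\sigma\varphi^n}$ for some $C,\sigma>0$. Neither more time nor finitely many more controlled shells enlarges this class. If $\lambda^2\le\varphi$, or if there is no viscosity, any two states of this class can be joined in any time, again without external force. Finally, let $\lambda^2>\varphi$ and let a constant force act on finitely many shells. Then the viscous model can be steered from any state exactly onto every trajectory which obeys a lower bound on its spectrum at one instant. This includes all steady states with no vanishing shell.
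\end{abstract}
\maketitle

\section{Introduction}

A shell model keeps one complex amplitude $u_n$ for each wave number $k_n=k_0\lambda^n$, where $k_0>0$ and $\lambda>1$, and lets only neighbouring amplitudes interact. The sabra model of L'vov et al.\ \cite{Lvov}, with an external force $f$ and a control $g$, is
\begin{equation}\label{model}
\frac{du_n}{dt}=i\big(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2}\big)-\nu k_n^2u_n+f_n+g_n
\end{equation}
for $n\ge1$. Here $u_{-1}=u_0=0$, $\nu$ is the viscosity, and $a,b,c$ are real with $a+b+c=0$. Unless stated otherwise, $c\ne0$. The force $f$ is always independent of time and has finitely many nonzero components.

Constantin, Levant and Titi \cite{CLT} proved that the viscous model is globally well posed and Gevrey regular. The golden ratio $\varphi=(1+\sqrt5)/2$ enters their Gevrey estimates. It had appeared earlier in the asymptotic analysis of the dissipation range in \cite{SKL}.

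Biswas and Dharmatti \cite{BD1} studied optimal controls which reduce the turbulence or keep the flow near a desired state. Their optimal controls act on all shells, and they left controllability as a further problem. In \cite{BD2} they obtained local exponential stabilization of steady states, with a number of controls determined by the spectrum of the linearization. For the Navier--Stokes equations, the method of Agrachev and Sarychev \cite{AS} shows that a fixed finite set of forces gives approximate controllability, and exact controllability in finite dimensional projections; see also \cite{Shi,BDP}. Such results do not prescribe the infinitely many remaining modes exactly.

In this work we ask whether a fixed number of large scale controls can extinguish the flow, or produce a desired flow, exactly and in finite time. We know of no earlier result of this kind for shell models. The answer involves the Gevrey class
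\[
\G=\{u:\ |u_n|\le Ce^{-\sigma\varphi^n}\text{ for all $n$, for some }C,\sigma>0\},
\]
a dense and meagre subspace of $l^2$. With bounded controls on the shells $1$ and $2$, and in any prescribed time, we prove the following.
\begin{enumerate}
\item Let $\nu>0$ and $f=0$. Every state in $l^2$ can be steered to zero if and only if $\lambda^2\ge\varphi$. This covers the usual choice $\lambda=2$ at every Reynolds number. If $\lambda^2<\varphi$, the null controllable set is exactly $\G$, for any finite set of controlled shells containing the first two (Theorem \ref{null}).
\item Let $f=0$, and let either $\nu=0$, or $\nu>0$ and $\lambda^2\le\varphi$. The set reachable from any state of $\G$ is exactly $\G$ (Theorem \ref{exact}). This holds although the uncontrolled inviscid model can blow up from finitely supported data \cite{Kim}.
\item Let $\nu>0$ and $\lambda^2>\varphi$. Every state in $l^2$ can be steered onto any uncontrolled trajectory which satisfies the lower bound \eqref{ND} at one instant (Theorem \ref{traj}). The bound holds for steady states with no vanishing shell, and for a dense set of pairs of force and initial value.
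\end{enumerate}

The threshold has a simple origin. The control reaches shell $n$ through the product $u_{n-1}u_{n-2}$. Under viscosity alone this product decays at the rate $\nu(k_{n-1}^2+k_{n-2}^2)$, while $u_n$ decays at the rate $\nu k_n^2$. The first rate is the larger one exactly when $\lambda^2<\varphi$, and then the high shells remember their initial values.

The linearization at zero is not controllable, so the positive results follow Coron's return method \cite{Cor}. We adapt three further known tools. These are the scaling form of the Agrachev--Sarychev method \cite{GHM,Ner}, the algebraic elimination of fictitious controls \cite{CL}, and the time iteration of Lebeau and Robbiano \cite{LR,Mar}. The main new step is the construction of the reference trajectories. We prescribe the limit of $\varphi^{-n}\log u_n(t)$ and solve the model from $n=\infty$ down to $n=1$. This is related in spirit to solving a heat equation in the space variable, as in \cite{LaRo}.

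The paper is organized as follows. Section 2 fixes the spaces and the basic estimate. Section 3 proves the obstruction, and Section 4 proves approximate controllability. In Section 5 we steer the flow exactly onto suitable reference trajectories, which are constructed in Section 6. Section 7 contains the main theorems and two examples. We end with some open questions.

\section{Functional setting}

Let $H=l^2(\mathbb C)$, with norm $|\cdot|$ and canonical basis $(e_n)$. Let $E_m$ be the complex span of $e_1,\dots,e_m$, let $P_m$ be the projection on $E_m$, and let $Q_m=I-P_m$. Put
\[
\mu_n=\nu k_n^2,\qquad \alpha_n=iak_{n+1},\qquad\beta_n=ibk_n,\qquad\gamma_n=-ick_{n-1},
\]
\[
(Au)_n=k_n^2u_n,\qquad B(u)_n=-\alpha_nu_{n+2}u_{n+1}^*-\beta_nu_{n+1}u_{n-1}^*-\gamma_nu_{n-1}u_{n-2}.
\]
Then \eqref{model} reads
\begin{equation}\label{eq}
\dot u+\nu Au+B(u)=f+g,\qquad u(0)=u^0 .
\end{equation}
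The map $B'(u)w=B(u+w)-B(u)-B(w)$ is real bilinear, and $B(u)=\frac12B'(u)u$.

For $\sigma\ge0$ let $X_\sigma$ be the Hilbert space with norm
\[
\|u\|_\sigma^2=\sum_nk_n^2e^{2\sigma\varphi^n}|u_n|^2 .
\]
Thus $X_0=V:=D(A^{1/2})$ and $\G=\bigcup_{\sigma>0}X_\sigma$. Since $\varphi^n=\varphi^{n-1}+\varphi^{n-2}$, a termwise estimate gives, as in \cite[Lemma 6]{CLT},
\begin{equation}\label{bil}
\|B'(u)w\|_\sigma\le C_0\|u\|_\sigma\|w\|_\sigma ,
\end{equation}
with $C_0$ independent of $\sigma\geq 0$. We use the following result from \cite[Theorems 2--4]{CLT}.

\begin{thm}\label{wp}
Let $\nu>0$, $u^0\in H$ and $g\in L^2([0,T],E_m)$. Then \eqref{eq} has a unique solution $u\in C([0,T],H)\cap L^2([0,T],V)$. If $g$ is bounded, then $u\in C([t_0,T],V)\cap L^2([t_0,T],D(A))$ for every $t_0>0$, and also for $t_0=0$ if $u^0\in V$.
\end{thm}

For $\nu=0$, a solution means one in $C([0,T],V)$. It is unique by \eqref{bil} and Gronwall's lemma.

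\begin{defi}
A \emph{trajectory} is a function $u$, bounded in $V$, whose components are absolutely continuous and satisfy \eqref{model} with a bounded control $g$ taking values in $E_2$. It \emph{steers} its initial value to its final value. For $\nu>0$ we use the same word for solutions with such controls which start in $H$.
\end{defi}

For $\nu\ge0$, a trajectory is the unique solution with its initial value and control. If $u(t)$ is a trajectory for the viscosity $\nu$, then $-u(-t)$ is a trajectory for $-\nu$. We shall use this when $\lambda^2\le\varphi$. In that case we therefore allow $\nu<0$ in Lemma \ref{pic} and in Sections 4 and 5. Put
\[
\Theta=\lim_{n\to\infty}\mu_n\varphi^{-n}\in(-\infty,+\infty],\qquad
\kappa(\theta)=\sup_n(\theta\varphi^n-\mu_n)^+ .
\]
Then $\kappa(\theta)<\infty$ for $\theta<\Theta$. Moreover $\Theta=+\infty$ exactly when $\nu>0$ and $\lambda^2>\varphi$.

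For complex times we interpret $w^*(t)$ as $\overline{w(\bar t)}$. Holomorphy is understood componentwise. For $I=[t_0,t_0+\tau]$ let
\[
\Delta(I)=\{t_0+z:\ |\im z|\le\re z\le\tau\}.
\]
Holomorphic on $\Delta(I)$ means continuous there and holomorphic in the interior.

\begin{lem}\label{pic}
Let $\theta<\Theta$, and suppose that $\sigma(t)=\sigma_0+\theta\re(t-t_0)\ge0$ and $\|\hat u(t)\|_{\sigma(t)}\le K$ on $I$. Put $d=\|w^0\|_{\sigma_0}+2\int_I\|r\|_{\sigma(t)}dt$, and suppose that $M$ satisfies
\begin{equation}\label{small}
d\exp\big(\tau[\kappa(\theta)+2C_0(K+M)]\big)\le M .
\end{equation}
Then the problem
\begin{equation}\label{pert}
\dot w+\nu Aw+B'(\hat u)w+B(w)=r,\qquad w(t_0)=w^0,
\end{equation}
has a solution on $I$ for which $\|w(t)\|_{\sigma(t)}$ is at most the left side of \eqref{small}. If $r$ is constant and $\hat u$ extends holomorphically to $\Delta(I)$ with the same bound, then so does $w$. If the term $B(w)$ is omitted, the conclusions hold without the condition \eqref{small}, and with $M=0$ in the bound.
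\end{lem}

\begin{proof}
Write $\kappa=\kappa(\theta)$. For $\re(t-t')\ge0$ we have
\[
\|e^{-\nu A(t-t')}v\|_{\sigma(t)}\le e^{\kappa\re(t-t')}\|v\|_{\sigma(t')} .
\]
Apply Picard iteration to Duhamel's formula, integrating along the segment from $t_0$ to $t$. On this segment $|dt'|\le2\,d\re t'$. By \eqref{bil} and \eqref{small}, the iteration preserves the bound
\[
\|w(t)\|_{\sigma(t)}\le d\exp\big([\kappa+2C_0(K+M)]\re(t-t_0)\big).
\]
It also preserves holomorphy. The difference of two successive iterates is $O(C^j/j!)$ at step $j$, so the iterates converge uniformly.
\end{proof}

The next lemma is a form of the Gevrey regularity in \cite[Section 6]{CLT}.

\begin{lem}\label{smooth}
Let $\nu>0$ and $\lambda^2\ge\varphi$, and let $u$ solve \eqref{eq} with $u^0\in H$ and $g=0$. Each compact subset of $(0,\infty)$ has a complex neighbourhood on which $u$ is holomorphic and bounded in some $X_\sigma$ with $\sigma>0$.
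\end{lem}

\begin{proof}
By Theorem \ref{wp}, $u$ is locally bounded in $V$. Apply Lemma \ref{pic} with $\hat u=0$, $r=f$, $\sigma_0=0$, $0<\theta<\Theta$ and $M=2d+1$. Condition \eqref{small} holds for a small $\tau$ which is locally uniform in $t_0>0$. The interiors of the triangles $\Delta(I)$ cover $(0,\infty)$, and we conclude by compactness.
\end{proof}

\section{An Invariant Subspace}

In this section we show that a control on finitely many shells cannot take the flow out of $\G$. Below the threshold it cannot take the flow into $\G$ either. For a sequence $M=(M_n)$ put
\[
\mathcal Q_n(M)=M_{n-1}M_{n-2}+M_{n-1}M_{n+1}+M_{n+1}M_{n+2}.
\]

\begin{lem}\label{seq}
Suppose that $0\le M_n\to0$, and that $M_n\le\epsilon_n+C\mathcal Q_n(M)$ for large $n$, where $(\epsilon_n)\in\G$. Then $M\in\G$.
\end{lem}

\begin{proof}
Put $r_n=6C\sup_{j\ge n}M_j$. There are $\sigma>0$ and $l$ such that $r_l<1$ and
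\[
r_n\le\tfrac12e^{-\sigma\varphi^n}+\tfrac12r_{n-1}r_{n-2}\qquad(n\ge l).
\]
Decrease $\sigma$ so that $r_n\le e^{-\sigma\varphi^n}$ for $n=l,l+1$. By induction this holds for all $n\ge l$.
\end{proof}

\begin{thm}\label{inv}
Let $\nu\ge0$, and let $u$ be a solution of \eqref{eq} on $[0,T]$ with $g\in L^2([0,T],E_m)$ for some $m$.
\begin{enumerate}
\item If $u(0)\in\G$, then $u(T)\in\G$.
\item If $\nu>0$ and $\lambda^2<\varphi$, then
\begin{equation}\label{memory}
e^{\mu_nT}u_n(T)-u_n(0)=O(k_n^{-1}),
\end{equation}
and $u(T)\in\G$ implies $u(0)\in\G$.
\end{enumerate}
\end{thm}

\begin{proof}
Increase $m$ so that $f\in E_m$ and $m\geq 2$.

(1) Put $M_n=\sup_t|u_n|$ if $\nu>0$, and $M_n=\sup_tk_n|u_n|$ if $\nu=0$. The orbit is compact in $H$, respectively in $V$, so $M_n\to0$. For large $n$, Duhamel's formula gives $M_n\le k_n|u_n(0)|+C\mathcal Q_n(M)$. Lemma \ref{seq} applies.

(2) We first show that $M_n=\sup_te^{\mu_nt}|u_n(t)|$ is bounded. For $\epsilon>0$ and $L\ge0$ put
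\[
w_n(t)=\min(\mu_nt,\ \epsilon\varphi^n,\ L),\qquad M_n^L=\sup_te^{w_n(t)}|u_n(t)| .
\]
The sequence $w_n$ is nondecreasing in $n$, while $\varphi^{-n}w_n$ is nonincreasing. Hence $w_n\le w_{n-1}+w_{n-2}$. Since $w_n$ is $\mu_n$-Lipschitz,
\[
p(s):=w_n(t)-\mu_n(t-s)-w_{n-1}(s)-w_{n-2}(s)\le0\qquad(0\le s\le t).
\]
The function $p$ has at most three affine pieces. Their slopes are among
\[
\mu_n,\qquad \mu_n-\mu_{n-1},\qquad \mu_n-\mu_{n-2},\qquad \mu_n-\mu_{n-1}-\mu_{n-2},
\]
which are fixed nonzero multiples of $\mu_n$. Thus $\int_0^te^{p}\,ds\le C/\mu_n$. The other two terms of $B(u)_n$ carry larger weights. If $R>0$ bounds $|u(t)|$, Duhamel's formula therefore gives
\[
M_n^L\le R+C_1k_n^{-1}\mathcal Q_n(M^L)\qquad(n>m),
\]
with $C_1$ independent of $\epsilon$ and $L$.

Choose $l>m$ with $3C_1k_l^{-1}(4R)^2\le R$, and take $\epsilon=\varphi^{-l-1}$. Then $M^L_l$ and $M^L_{l+1}$ are at most $eR$. So $Y(L)=\sup_{n\ge l}M_n^L$ satisfies
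\[
Y\le eR+3C_1k_l^{-1}Y^2 ,
\]
which excludes the value $Y=4R$. We have $Y(0)\le R$. Also $Y$ is continuous, because $Y(L)\le Y(L')\le e^{L'-L}Y(L)$ for $L\le L'$. Hence $Y(L)<4R$ for all $L$. Let $L\to\infty$. As $\mu_nT\le\epsilon\varphi^n$ for large $n$, the sequence $M$ is bounded.

Since $\lambda^2<\varphi$, we have $\mu_{n-1}+\mu_{n-2}=(1+c_1)\mu_n$ with $c_1>0$. Integrating the equation for $e^{\mu_nt}u_n$ gives
\[
|e^{\mu_nT}u_n(T)-e^{\mu_nt}u_n(t)|\le Ck_n^{-1}\mathcal Q_n(M)\qquad(0\le t\le T,\ n>m).
\]
This proves \eqref{memory}. It also gives $M_n\le e^{\mu_nT}|u_n(T)|+Ck_n^{-1}\mathcal Q_n(M)$. If $u(T)\in\G$, the first terms on the right form a sequence in $\G$, because $\mu_n=o(\varphi^n)$. Then $M_n\to0$, and Lemma \ref{seq} gives $M\in\G$. Since $|u_n(0)|\le M_n$, we get $u(0)\in\G$.
\end{proof}

\section{Approximate Controllability}

We need approximate controllability in the spaces $X_\sigma$. The proof is the saturation argument of \cite{AS}, in the form used in \cite{GHM,Ner}.

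\begin{thm}\label{approx}
Let $0<\sigma'<\sigma$, $u^1\in X_\sigma$ and $\epsilon>0$. There is $T_0>0$ with the following property. For each $T\in(0,T_0]$, every $u^0\in X_\sigma$ can be steered in time $T$ to a state $u(T)$ with $\|u(T)-u^1\|_{\sigma'}<\epsilon$.
\end{thm}

\begin{proof}
Call a finitely supported vector $\xi$ \emph{attainable} if, for all $0<\sigma_2<\sigma_1$, each $v\in X_{\sigma_1}$ can be steered in arbitrarily short time arbitrarily close to $v+\xi$ in $X_{\sigma_2}$. Using an intermediate exponent, we see that sums of attainable vectors are attainable.

Let $\zeta$ be finitely supported, let $\xi\in E_2$, and let $v_\delta\to v$ in $X_{\sigma_1}$ as $\delta\to0$. Start at $\delta^{-1/2}\zeta+v_\delta$ and use the control $\xi/\delta$ on $[0,\delta]$. The equation for $w=u-\delta^{-1/2}\zeta$ is \eqref{pert} with
\[
\hat u=\delta^{-1/2}\zeta,\qquad r=\delta^{-1}(\xi-B(\zeta))-\delta^{-1/2}\nu A\zeta+f .
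\]
Apply Lemma \ref{pic} with $\sigma_0=\sigma_1$ and a fixed $\theta<\Theta$. Here $d=O(1)$ and $K\tau=O(\delta^{1/2})$. So $w$ exists and is bounded uniformly for small $\delta$. Duhamel's formula gives, in $X_{\sigma_2}$,
\[
w(\delta)=e^{-\nu A\delta}v_\delta+\frac1\delta\int_0^\delta e^{-\nu As}(\xi-B(\zeta))\,ds+O(\delta^{1/2})\longrightarrow v+\xi-B(\zeta).
\]

Taking $\zeta=0$ shows that all vectors of $E_2$ are attainable. Suppose that all vectors of $E_m$ are attainable, and let $\zeta\in E_m$. Translate by $\delta^{-1/2}\zeta$ with error at most $\delta$, run without control for a time $\delta$, and translate by $-\delta^{-1/2}\zeta$ with error at most $\delta$. The limit above shows that $-B(\zeta)$ is attainable. Now
\[
-B(e_{m-1}+ze_m)\in\gamma_{m+1}ze_{m+1}+E_m\qquad(z\in\mathbb C),
\]
and $\gamma_{m+1}\neq0$. By induction every finitely supported vector is attainable.

Fix $\sigma''\in(\sigma',\sigma)$. By density, $u^0$ can be steered in arbitrarily short time arbitrarily close to $u^1$ in $X_{\sigma''}$. By Lemma \ref{pic} and Duhamel's formula, there is $T_0>0$ such that every state close enough to $u^1$ in $X_{\sigma''}$ starts an uncontrolled trajectory which stays $\epsilon$-close to $u^1$ in $X_{\sigma'}$ during the time $T_0$. We reach such a state before time $T$ and then put $g=0$.
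\end{proof}

\section{Exact Control to a Reference Trajectory}

Near a trajectory whose shells do not vanish, the $n$th linearized equation can be solved for the component $n-2$. This converts a control on $N$ shells into a control on two shells. The next lemma estimates the cost. In it, $C$ depends only on $a,b,c,k_0,\lambda,\nu$.

\begin{lem}\label{step}
Let $I$, $\theta$ and $\sigma(t)$ be as in Lemma \ref{pic}, with $\tau\le1$. Let $0<\delta\le\sigma_*:=\min_I\sigma$ and $N\ge3$. Let $\hat u$ be a trajectory with control $\hat g$, holomorphic on $\Delta(I)$, such that $\|\hat u(t)\|_{\sigma(t)}\le K$ there, where $K\ge\max(2,\kappa(\theta))$. Suppose that
\[
|\hat u_n(t)|\ge\exp(-\sigma_*\varphi^n-\omega_n),\qquad\omega_n\ge0,\qquad n\le N,
\]
on an open disc $U\subset\Delta(I)$ with real centre and radius $\ell$. Define $\Gamma$ by
\[
\log\Gamma=\sum_{n\le N}\omega_n+|\theta|\tau\varphi^N+C\big(K+N^2+N\log(K/\ell)\big).
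\]
If $\epsilon=\|w^0\|_{\sigma_0}\le\Gamma^{-2}$, there is a trajectory $\hat u+w$ on $I$, with control $\hat g+g$, such that $w(t_0)=w^0$ and
\[
\|w(t)\|_0+|g(t)|\le\Gamma\epsilon,\qquad
\|w(t_0+\tau)\|_{\sigma(t_0+\tau)-\delta}\le\big(e^{CK-\delta\varphi^N}+\Gamma^2\epsilon\big)\epsilon .
\]
\end{lem}

\begin{proof}
Put $\mathcal Lz=\dot z+\nu Az+B'(\hat u)z$. Lemma \ref{pic} gives a solution of $\mathcal Lv=0$, $v(t_0)=w^0$. It is holomorphic on $\Delta(I)$ and satisfies $\|v(t)\|_{\sigma(t)}\le e^{CK}\epsilon$.

Let $t_1$ be the centre of $U$ and let $I'=[t_1-\ell/2,t_1+\ell/2]$. Let $\psi$ be the multiple of the polynomial $(1-4(t-t_1)^2/\ell^2)^N$ with $\int_{I'}\psi=-1$. Then $|\psi|\le C^N/\ell$ on $U$. Put $z_n=0$ for $n\ge N-1$. For $n=N,N-1,\dots,3$ define $z_{n-2}$ on $U$ by
\begin{align*}
\gamma_n\hat u_{n-1}z_{n-2}={}&\psi v_n+\dot z_n+\mu_nz_n-\gamma_n\hat u_{n-2}z_{n-1}
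-\beta_n(\hat u_{n+1}z_{n-1}^*+z_{n+1}\hat u_{n-1}^*)\\
&-\alpha_n(\hat u_{n+2}z_{n+1}^*+z_{n+2}\hat u_{n+1}^*).
\end{align*}
This says that $(\mathcal Lz)_n=-\psi v_n$ for $3\le n\le N$. For $n>N$ we have $(\mathcal Lz)_n=0$, since only the $z_j$ with $j\ge N-1$ occur. The first two components define an $E_2$-valued function $g$ such that
\[
\mathcal Lz=g-\psi P_Nv .
\]
By downward induction, $z_n$ vanishes to order at least $n$ at both ends of $I'$. So the identity remains true on $I$ when $z$, $g$ and $\psi$ are extended by zero outside $I'$.

Let $U_n$ be the disc with centre $t_1$ and radius $\ell(\frac12+\frac n{2N})$, and put
\[
Z_n=\max_{j\ge n}\sup_{U_n}e^{\sigma_*\varphi^j}|z_j| .
\]
In each product $\hat u_jz_l$ on the right of the recursion we have $\varphi^j+\varphi^l\ge\varphi^n$. Also $\varphi^n-\varphi^{n-1}=\varphi^{n-2}$. With Cauchy's estimate for $\dot z_n$ we obtain
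\[
Z_{n-2}\le e^{Cn+\omega_{n-1}}\frac{KN}{\ell}\big(Z_{n-1}+C^Ne^{CK}\epsilon\big),\qquad Z_{N-1}=0 .
\]
Let $\chi(t)=1+\int_{t_0}^t\psi$ and $y=\chi v+z$. We iterate the last inequality and use $\sigma(t)-\sigma_*\le|\theta|\tau$. This gives $\|y(t)\|_{\sigma(t)}+|g(t)|\le\Gamma_0\epsilon$ on $I$, where $\Gamma_0$ has the same form as $\Gamma$. Moreover
\[
y(t_0)=w^0,\qquad y(t_0+\tau)=0,\qquad\mathcal Ly=g+\psi Q_Nv .
\]

The function $w=y+h$ solves $\mathcal Lw+B(w)=g$ if
\[
\dot h+\nu Ah+B'(\hat u+y)h+B(h)=-B(y)-\psi Q_Nv,\qquad h(t_0)=0 .
\]
Apply Lemma \ref{pic} with the weight $\sigma(t)-\delta$ and $M=1$. We have $\int_I|\psi|=1$ and $\|Q_Nv\|_{\sigma-\delta}\le e^{-\delta\varphi^N}\|v\|_\sigma$. Hence
\[
\|h(t)\|_{\sigma(t)-\delta}\le e^{CK}\big(e^{-\delta\varphi^N}\epsilon+\Gamma_0^2\epsilon^2\big),
\]
provided that $\Gamma_0\epsilon\le1$ and the right side is at most $1$. Take $\Gamma\geq e^{C'K}\Gamma_0$ with $C'$ large. Then $\epsilon\le\Gamma^{-2}$ ensures both conditions, and the stated bounds follow.
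\end{proof}

\begin{defi}
A trajectory $\hat u$ is a \emph{cascade at $t_*$ with radius $s$} if it extends holomorphically to a disc centred at $t_*$, $s$ is a positive smooth function on the closed disc, and
\[
\big|\log|\hat u_n(t)|+s(t)\varphi^n\big|\le Cn
\]
for all $n\ge1$ and all $t$ in the disc. We write $s'$ for the derivative of $s$ along the real axis.
\end{defi}

\begin{thm}\label{capture}
Let $\hat u$ be a trajectory near $t_*$ and let $\sigma>0$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\hat u$ is a cascade at $t_*$, with $s'(t_*)<\Theta$ and $s(t_*)<\sigma$.
\item[(b)] $\Theta=+\infty$, $\hat u$ is holomorphic and bounded in some $X_{\hat\sigma}$, $\hat\sigma>0$, on a disc centred at $t_*$, and
\begin{equation}\label{ND}
|\hat u_n(t_*)|\ge\exp(-Cn^2\varphi^n)\quad\text{for some $C$ and all }n\ge1 .
\end{equation}
\end{enumerate}
Then there are arbitrarily small $T>0$ such that every $u^0\in X_\sigma$ can be steered to $\hat u(t_*)$ in time $T$.
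\end{thm}

\begin{proof}
For large $j$ let $t_j=t_*-1/j$, $I_j=[t_j,t_{j+1}]$ and $\tau_j=1/(j(j+1))$. We apply Lemma \ref{step} on $I_j$ with a weight $\sigma_j+\theta_j\re(t-t_j)$ and a loss $\delta_j$. These will satisfy
\begin{equation}\label{chain}
\sigma_j+\theta_j\tau_j-\delta_j\ge\sigma_{j+1},\qquad K_j=j^p,
\end{equation}
for a fixed integer $p\geq 1$.

\emph{Case (a).} Choose $\theta<\Theta$ and $\eta>0$ with $s'\le\theta-2\eta$ near $t_*$. Put $L=1+|\theta|+2\operatorname{Lip}(s)$ and
\[
\theta_j=\theta,\qquad\sigma_j=s(t_j)-L\tau_j,\qquad\delta_j=\eta\tau_j .
\]
On $\Delta(I_j)$, the radius $s(t)$ exceeds the weight by an amount between $\tau_j$ and $2L\tau_j$. So the squared norm of $\hat u$ is at most $\sum_ne^{Cn-2\tau_j\varphi^n}\le\tau_j^{-C}$, and we can take $K_j=j^p$. Next,
\[
\sigma_j+\theta\tau_j-\delta_j\ge s(t_{j+1})-L\tau_j+\eta\tau_j\ge\sigma_{j+1},
\]
because $\tau_{j+1}/\tau_j\to1$. Let $U$ be the disc of radius $\ell=\tau_j/4$ about the midpoint of $I_j$. We can take $\omega_n=C(n+\tau_j\varphi^n)$.

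\emph{Case (b).} Put $\sigma_j=\delta_j=\frac12\min(\sigma,\hat\sigma)$ and $\theta_j=\delta_j/\tau_j$. Since $\lambda^2>\varphi$, the function $\kappa(\theta)$ grows at most like a power of $\theta$. Hence \eqref{chain} holds.

To find $U$ we use Cartan's estimate \cite[Chapter I, Theorem 11]{Lev}. Let $F$ be holomorphic with $|F|\le1$ in $|t-t_*|\le2eR$, and let $0<\eta\le1$. The estimate gives
\[
\log|F(t)|\ge\Big(3+\log\frac{3e}{2\eta}\Big)\log|F(t_*)|
\]
in $|t-t_*|\le R$, outside discs whose radii add up to at most $4\eta R$. Take $F=\prod_{n\le N}(\hat u_n/M)$, where $M\ge1$ bounds all $|\hat u_n|$. Let $\eta$ be a small multiple of $\tau_j$. By \eqref{ND}, the middle third of $I_j$ contains a point at which
\[
|F|\ge e^{-W},\qquad W=CN^2\varphi^N\log j .
\]
Near $t_*$ we have $|F'|\le C$. So for large $j$, the disc $U$ of radius $\ell=e^{-2W}$ about this point lies in $\Delta(I_j)$, and $|\hat u_n|\ge|F|\ge e^{-2W}$ on it for $n\le N$. We can take $\omega_n=2W$.

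\emph{The iteration.} In both cases let $q=p+1$, and let $N_j$ be the least integer with $\delta_j\varphi^{N_j}\ge j^q$. Then $N_j=O(\log j)$, and the choices above give
\[
\log\Gamma_j\le Cj^q(\log j)^4 .
\]
Put $\epsilon_j=\exp(-\frac12\sum_{l<j}l^q)$. The sum is of order $j^{q+1}$. Hence, for all large $j$,
\[
\Gamma_j^2\epsilon_j\le e^{-j^q},\qquad\big(e^{CK_j-j^q}+\Gamma_j^2\epsilon_j\big)\epsilon_j\le\epsilon_{j+1}.
\]
Let $J$ be large, and suppose that $\|u(t_J)-\hat u(t_J)\|_{\sigma_J}\le\epsilon_J$. By Lemma \ref{step} and \eqref{chain}, $u$ can be continued so that the same inequality holds for every $j\ge J$. On $I_j$, both $\|u-\hat u\|_0$ and the added control are at most $\Gamma_j\epsilon_j$, which tends to zero. We obtain a trajectory with $u(t_*)=\hat u(t_*)$.

Finally, for large $J$ there is $\sigma''\in(\sigma_J,\sigma]$ with $\hat u(t_J)\in X_{\sigma''}$. Theorem \ref{approx} brings every $u^0\in X_\sigma$ into the required neighbourhood of $\hat u(t_J)$, in an arbitrarily short time independent of $u^0$.
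\end{proof}

\section{Construction of Cascades}

We need two reference trajectories. The first comes to rest in finite time. Along the second, $s'-\Theta$ changes sign, so that Theorem \ref{capture} can be used both to enter it and, after reversing time, to leave it.

\begin{thm}\label{casc}
Let $\nu\ge0$ and $f=0$.
\begin{enumerate}
\item There is a trajectory on some interval $[-t_1,0]$ which vanishes at $t=0$ and is a cascade at every point of $(-t_1,0)$.
\item Let $\Theta$ be finite. There are arbitrarily small $x>0$ for which there exists a cascade at $t=0$ with radius $s(t)=x(1+t^2)+\Theta t$ for real $t$.
\end{enumerate}
\end{thm}

\begin{proof}
We treat both parts together. Fix $x_0>0$ and let
\[
\Omega_r=\{(x,y)\in\mathbb C^2:\ \operatorname{dist}(x,[x_0,\infty))<r,\ |y|<r\}.
\]
For functions on $\Omega_r$ put $h^*(x,y)=\overline{h(\bar x,\bar y)}$. We use a derivation $D$, a function $S$ and an exponent $d$, given by
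\begin{align*}
&\text{part (1):}&&D=x^2\partial_x,&&S=(i-1)x^2,&&d=3;\\
&\text{part (2):}&&D=\partial_y,&&S=x(-1+iy-y^2)-\Theta y,&&d=1.
\end{align*}
In part (1) the time is $t=-1/x$, and $y$ plays no role. In part (2) the time is $t=y$, and $x$ is a parameter. In both parts $D=\partial_t$. For small $r>0$ and some $c_1>0$ we have, on $\Omega_{4r}$,
\[
\re S\le-c_1|x|,\qquad c_1|x|^d\le\im DS,\qquad|DS|+|\nabla DS|\le C|x|^d,
\]
and $|Dh|\le|x|^{d-1}|\nabla h|$. We shall solve
\begin{equation}\label{En}
Du_n+\mu_nu_n-\alpha_nu_{n+2}u_{n+1}^*-\beta_nu_{n+1}u_{n-1}^*=\gamma_nu_{n-1}u_{n-2}\qquad(n\ge3).
\end{equation}
The equations for $n=1,2$ then define the control.

\emph{Step 1: change of unknowns.} Put $\Lambda_n=\varphi^nDS+\mu_n$. This function takes values in the upper half plane, and $|\Lambda_n|$ is comparable to $\varphi^n|x|^d+\mu_n$. Hence
\[
|\Lambda_n^{-1}Dh|\le C\varphi^{-n}|\nabla h|,\qquad|\nabla\log\Lambda_n|\le C,
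\]
and the functions
\[
\rho_n=2\log\Lambda_n-\log\Lambda_{n-1}-\log\Lambda_{n-2}-3\log\lambda
\]
are bounded uniformly in $n\geq 3$. We look for
\begin{equation}\label{ansatz}
u_n=\gamma_n^{-1}\Lambda_n\exp(\varphi^nS+h_n)
\end{equation}
with bounded holomorphic $h_n$. Write $(\mathcal Fh)_n=h_n-h_{n-1}-h_{n-2}$. Dividing \eqref{En} by $\Lambda_nu_n$ turns it into $1+R_n(h)=\exp(-\rho_n-(\mathcal Fh)_n)$, where
\[
R_n(h)=\Lambda_n^{-1}D(\log\Lambda_n+h_n)-\tilde\alpha_ne^{h_{n+2}+h_{n+1}^*-h_n}-\tilde\beta_ne^{h_{n+1}+h_{n-1}^*-h_n}.
\]
The coefficients $\tilde\alpha_n$ and $\tilde\beta_n$ are uniformly bounded multiples of $e^{\varphi^{n+1}(S+S^*)}$ and $e^{\varphi^{n-1}(S+S^*)}$. In particular they are $O(\varphi^{-n})$. With $\Phi_n(h)=\log(1+R_n(h))$, it suffices to solve
\begin{equation}\label{fix}
\mathcal Fh+\rho+\Phi(h)=0 .
\end{equation}
Consider sequences $h,\tilde h$ which, together with their gradients, obey a fixed bound on some $\Omega_{r'}$, $r'\le4r$. For large $n$ we have, in the supremum norm on $\Omega_{r'}$,
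\begin{equation}\label{lip}
\begin{gathered}
\|\Phi_n(h)\|\le C\varphi^{-n},\\
\|\Phi_n(h)-\Phi_n(\tilde h)\|\le C\varphi^{-n}\Big(\|\nabla(h_n-\tilde h_n)\|+\sum_{j=n-1}^{n+2}\|h_j-\tilde h_j\|\Big).
\end{gathered}
\end{equation}

\emph{Step 2: the high shells.} Sequences defined for large $n$ are extended by zero to $\mathbb Z$. With the shift $(\Sigma h)_n=h_{n-1}$ we have $\mathcal F=(1-\varphi\Sigma)(1+\Sigma/\varphi)$. Neumann series give two right inverses of $\mathcal F$:
\[
G=-\sum_{j\ge1}(\varphi\Sigma)^{-j}\sum_{l\ge0}(-\Sigma/\varphi)^l,\qquad
G_\infty=\sum_{j\ge1}(\varphi\Sigma)^{-j}\sum_{l\ge1}(-\Sigma/\varphi)^{-l}.
\]
The first is bounded on sequences of size $O(q^n)$ if $1/\varphi<q<\varphi$. The second is bounded on them if $q<1/\varphi$, and
\begin{equation}\label{Ginf}
|(G_\infty\psi)_n|\le C\sum_{j\ge n+2}\varphi^{j-n}|\psi_j| .
\end{equation}

Put $h'=-G\rho$ and $h''=h'-G\Phi(h')$. Then $h'$ is bounded on $\Omega_{4r}$. By Cauchy's estimate and \eqref{lip},
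\[
h''_n-h'_n=O(\varphi^{-n/2})\ \text{ on }\Omega_{3r},\qquad
\Phi_n(h')-\Phi_n(h'')=O(\varphi^{-3n/2})\ \text{ on }\Omega_{2r}.
\]
For $h=h''+z$, equation \eqref{fix} becomes $\mathcal Fz=\Psi(z)$, where $\Psi(z)=\Phi(h')-\Phi(h''+z)$.

Let $r_n=(2-1/n)r$. We solve $z=G_\infty\Psi(z)$ in the Banach space of sequences $(z_n)_{n\ge m}$, with $z_n$ holomorphic on $\Omega_{r_n}$, and with norm
\[
\|z\|_*=\sup_{n\ge m}\varphi^{3n/2}\sup_{\Omega_{r_n}}|z_n| .
\]
For $j\ge m+2$, the function $\Psi_j(z)$ is defined on $\Omega_{r_{j-1}}$, where $|\nabla z_j|\le Cj^2\varphi^{-3j/2}\|z\|_*$. Only indices $j\ge n+2$ occur in \eqref{Ginf}, so $(G_\infty\Psi(z))_n$ is defined on $\Omega_{r_n}$. By \eqref{Ginf}, $\|G_\infty\Psi(0)\|_*\le C_2$ with $C_2$ independent of $m$. By \eqref{lip} and \eqref{Ginf}, the map $G_\infty\Psi$ has Lipschitz constant at most $Cm^2\varphi^{-m}$ on the ball of radius $2C_2$. For large $m$ it therefore has a fixed point.

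We have found functions $u_n$, $n\ge m$, of the form \eqref{ansatz} on $\Omega_r$, with $h_n$ uniformly bounded. They satisfy \eqref{En} for $n\ge m+2$.

\emph{Step 3: the low shells.} For $n=m+1,m,\dots,3$ we define $u_{n-2}$ by dividing \eqref{En} by $\gamma_nu_{n-1}$. We claim that, for each fixed $n\geq 1$,
\begin{equation}\label{type}
u_n=\exp(\varphi^nS+\ell_n),\qquad\ell_n\text{ holomorphic},\quad\ell_n=O(\log|x|),
\end{equation}
on a set $\Omega_{r'}\cap\{\re x>x_1\}$ with $r'>0$. For $n\ge m$ this follows from \eqref{ansatz}. Suppose that it holds for the indices $n-1,\dots,n+2$. On a smaller set of the same kind, $D\ell_n=O(|x|^{d-1}\log|x|)$. The two quadratic terms on the left of \eqref{En}, divided by $u_n$, tend to zero as $\re x\to\infty$. So the left side of \eqref{En} equals $u_n\varphi^nDS\,(1+o(1))$. This proves \eqref{type} for $n-2$.

\emph{Step 4: conclusion.} In part (1), put $y=0$ and $x=-1/t$ for small $t<0$. By \eqref{ansatz} and \eqref{type} we obtain a cascade at each such time, with $s=-\re S$. As $t\to0^-$, the factors $e^{-\varphi^n/t^2}$ force $\|u(t)\|_0$, $\dot u_1$ and $\dot u_2$ to tend to zero. Hence the control also tends to zero.

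In part (2), each $u_n$ with $n<m$ is a quotient $p_n/q_n$ of functions holomorphic on all of $\Omega_r$, such that $p_n(x,0)q_n(x,0)\ne0$ for large real $x$. This follows by downward induction. Indeed, the new denominator is a product of earlier numerators and denominators and their conjugates, and the new numerator does not vanish for large $x$ by \eqref{type}. By the identity theorem, $\prod_{n<m}p_n(x,0)q_n(x,0)$ has only isolated zeros. Choose $x\in[x_0,2x_0]$ which is not one of them. Then all $u_n(x,t)$ are holomorphic and nonzero on a common disc about $t=0$. By \eqref{ansatz} they form a cascade with $s=-\re S$. Since $x_0>0$ was arbitrary, the proof is complete.
\end{proof}

\section{Exact Controllability}

We can now prove the main theorems. Recall that $c\neq0$, and that steering uses bounded controls on the first two shells only.

\begin{thm}\label{exact}
Let $f=0$ and $T>0$. Suppose that $\nu=0$, or that $\nu>0$ and $\lambda^2\le\varphi$. Then every $u^0\in\G$ can be steered to every $u^1\in\G$ in time $T$. No state outside $\G$ can be reached from $u^0\in\G$ by a control in $L^2([0,T],E_m)$, whatever $m$ is.
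\end{thm}

\begin{proof}
Here $\Theta$ is finite. Choose $\sigma>0$ with $u^0,u^1\in X_\sigma$. Let $\hat u$ be the cascade of Theorem \ref{casc}(2), with $x<\sigma$. For small $t_*<0$,
\[
s(t_*)<\sigma,\qquad s'(t_*)=2xt_*+\Theta<\Theta .
\]
By Theorem \ref{capture}(a) we can steer $u^0$ to $\hat u(t_*)$. We then follow $\hat u$ to $\hat u(0)$.

For the viscosity $-\nu$, the number $\Theta$ is replaced by $-\Theta$, and $-\hat u(-t)$ is a cascade with radius $x(1+t^2)-\Theta t$. The same argument steers $-u^1$ to $-\hat u(0)$ in that system. Reversing time gives a trajectory of the original system from $\hat u(0)$ to $u^1$.

Thus any two states of $\G$ can be joined in arbitrarily short time. To use exactly the time $T$, go from $u^0$ to $0$, wait there, and then go from $0$ to $u^1$. The last assertion is Theorem \ref{inv}(1).
\end{proof}

\begin{thm}\label{null}
Let $\nu>0$, $f=0$ and $T>0$.
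\begin{enumerate}
\item If $\lambda^2\ge\varphi$, every $u^0\in H$ can be steered to $0$ in time $T$.
\item If $\lambda^2<\varphi$, a state $u^0\in H$ can be steered to $0$ in time $T$ if and only if $u^0\in\G$. If $u^0\notin\G$, no square integrable control on finitely many shells brings it to $0$ in any finite time.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Put $g=0$ on $[0,T/2]$. Then $u(T/2)\in\G$ by Lemma \ref{smooth}. If $\lambda^2=\varphi$, apply Theorem \ref{exact}. If $\lambda^2>\varphi$, let $\hat u$ be the trajectory of Theorem \ref{casc}(1), and take $t_*<0$ with $|t_*|<\min(t_1,T/4)$. Being a cascade at $t_*$, it satisfies hypothesis (b) of Theorem \ref{capture}. So we can steer $u(T/2)$ to $\hat u(t_*)$ in a time less than $T/4$. We then follow $\hat u$ to $0$ and stay there.

(2) Combine Theorem \ref{exact} with Theorem \ref{inv}(2).
\end{proof}

\begin{rem}
Part (1) fails with a single controlled shell $j$. It also fails if $c=0$, even with bounded controls in $E_m$. Let $\Pi$ be the projection on $\mathbb Ce_j$ in the first case, and let $\Pi=P_m$ in the second. Then $(I-\Pi)B(\Pi u)=0$. So $w=(I-\Pi)u$ satisfies $|\dot w+\nu Aw|\le C\|w\|_0$ on each $[t_0,T]$ with $t_0>0$. By backward uniqueness \cite{BT}, a function in $C([t_0,T],V)\cap L^2([t_0,T],D(A))$ which obeys this inequality and vanishes at $T$ vanishes identically. Hence $u(T)=0$ forces $u^0=\Pi u^0$.
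\end{rem}

\begin{thm}\label{traj}
Let $\nu>0$ and $T>0$, and let $\hat u$ be a solution of \eqref{eq} with $g=0$ and $\hat u(0)\in H$.
\begin{enumerate}
\item If $\lambda^2>\varphi$ and \eqref{ND} holds at some $t_*\in(0,T]$, then every $u^0\in H$ can be steered to $\hat u(T)$ in time $T$.
\item If $\lambda^2=\varphi$ and $f=0$, the same is true for every $\hat u$.
\item If $\lambda^2<\varphi$, the states which can be brought to $\hat u(T)$ in time $T$, by square integrable controls on finitely many shells, form a meagre subset of $H$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) By Lemma \ref{smooth}, $\hat u$ satisfies hypothesis (b) of Theorem \ref{capture}. By the same lemma, the uncontrolled solution $u$ from $u^0$ lies in a fixed $X_\sigma$ on $[t_*/2,t_*]$. Let $T'<t_*/2$ be a time given by Theorem \ref{capture}. We steer $u(t_*-T')$ to $\hat u(t_*)$ during $[t_*-T',t_*]$, and use no control at other times.

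(2) By Lemma \ref{smooth}, both $u(T/2)$ and $\hat u(T)$ lie in $\G$. Apply Theorem \ref{exact}.

(3) Apply \eqref{memory} to both solutions. Every such state satisfies $u_n^0-\hat u_n(0)=O(k_n^{-1})$. These states lie in a countable union of compact subsets of $H$.
\end{proof}

We close with two examples in which \eqref{ND} holds. In both, $\nu>0$ and $\lambda^2>\varphi$.

\begin{ex}\label{steady}
\textbf{Steady states.} Let $\hat u\in V$ solve $\nu A\hat u+B(\hat u)=f$, with $\hat u_n\ne0$ for all $n$. Then $|\hat u_n|\ge e^{-C\varphi^n}$. So $\hat u$, stable or not, is reached exactly from every state in any time.

To see this, put $R_n=\sup_{j\ge n}|\hat u_j|$ and $\pi_n=|\gamma_n\hat u_{n-1}\hat u_{n-2}|/\mu_n$. For large $n$ and $j\ge n$ we have $\hat u_j=-B(\hat u)_j/\mu_j$. Apart from the term of size $\pi_n$ when $j=n$, every term here has a factor of index at least $n$. For each $j$ these terms add up to at most $C|\hat u|k_n^{-1}R_n\le R_n/4$. Hence $R_n\le\frac43\pi_n$, and
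\begin{equation}\label{slave}
|\hat u_n|\ge\pi_n-R_n/4\ge\tfrac23\pi_n .
\end{equation}
Thus $x_n=-\log|\hat u_n|$ satisfies $x_n\le x_{n-1}+x_{n-2}+Cn$, which gives $x_n\le C\varphi^n$.
\end{ex}

\begin{ex}
\textbf{A dense set of trajectories.} Fix $m\ge2$ and $t_*>0$. The pairs $(f,\hat u(0))$ for which \eqref{ND} holds are dense in $E_m\times H$.

First put $\hat u_1=\hat u_2=\epsilon$. Solve $\hat u_n=-B(\hat u)_n/\mu_n$, $n\ge3$, by contraction in a ball of $V$ of radius $O(\epsilon)$. Define $f\in E_2$ by the first two steady equations. For small $\epsilon>0$, the bound \eqref{slave} holds for all $n\ge3$. So no shell vanishes, and Example \ref{steady} applies to this pair $p_0$.

Now let $p_1\in E_m\times V$, and let $\hat u(t;z)$ be the solution for the pair $p_0+z(p_1-p_0)$. By \eqref{bil} and the implicit function theorem in $C([0,t_*],V)$, the map $z\mapsto\hat u(t_*;z)\in V$ is real analytic. So its components extend holomorphically to a connected neighbourhood of $[0,1]$, with a common bound $M$. The series
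\[
\sum_nn^{-2}\varphi^{-n}\log\big(|\hat u_n(t_*;z)|/M\big)
\]
has nonpositive subharmonic terms and is finite at $z=0$. Its sum is therefore subharmonic and finite outside a polar set, hence at almost every $z\in[0,1]$. For these $z$, \eqref{ND} holds.
\end{ex}

\section{Conclusion}

For the sabra model with $c\neq0$, positive viscosity and no external force, we have determined the null controllable states for every shell spacing. They fill the energy space when $\lambda^2\ge\varphi$, and they form the class $\G$ otherwise. The answer does not depend on the viscosity or on the time. Two controlled shells suffice, and one does not. For $\lambda^2\le\varphi$, and for the inviscid model, we have also found the whole set reachable from rest.

Some questions remain open. For $\lambda^2>\varphi$ we have not treated the nonzero trajectories which violate \eqref{ND} at every time, such as a flow confined to a single high shell. Our controls are open loop, and we have not estimated their size in terms of $\nu$ and $T$. Finally, Section 6 uses the phase structure of the sabra nonlinearity to keep $\Lambda_n$ away from zero. It would be interesting to know whether the GOY model has the same null controllable sets.

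\end{document}
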